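# Train Once, Prune Iteratively: The Implicit Pruning Criterion of Half-Space Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Only-Train-Once (OTO) compresses a model in a single run of the Half-Space Stochastic Projected Gradient method (HSPG), with no importance score and no prune–retrain loop. However, HSPG tests every group with a noisy gradient at every step and never restores a group that fails. We ask which group it removes next, and when, at a constant step size $\alpha$ and a constant batch size. We answer with matching upper and lower bounds near a nondegenerate minimizer, for penalty weights $\lambda=O(\sqrt\alpha)$ and groups of at least three variables. HSPG removes the group of smallest *score*, and the logarithm of the waiting time is asymptotically that score. The score has two terms: *(i)* a quadratic saliency determined by the Hessian and the gradient noise; and *(ii)* $\frac12\log(1/\alpha)$ for each variable in the group. For well-specified models the saliency is the squared norm. Hence, on groups of small norm, HSPG performs **iterative magnitude pruning with retraining**, even when $\lambda=0$. The second term yields a sharp threshold below which a useful small group is lost before a useless large one. For strongly convex losses with isotropic Gaussian noise and any $\lambda$, HSPG instead performs exact backward elimination.

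## 1 Introduction

Most pruning pipelines rank the structures of a trained model, delete the least important one, retrain, and repeat. The two classical rankings are weight magnitude [6, 7] and the increase of the loss, which Optimal Brain Surgeon (OBS) approximates to second order [8]. Chen et al. [1] proposed OTO as an alternative. It partitions the parameters into zero-invariant groups, adds a group lasso penalty, and runs HSPG once.

Nevertheless, the analysis in [1] leaves open how HSPG chooses among groups. That analysis *(i)* uses vanishing step sizes and growing batches, whereas the experiments keep the batch size fixed and the step size piecewise constant; and *(ii)* rules out a wrong removal only while the iterate stays close to the solution. With persistent noise the iterate eventually wanders off, and a single failed test is permanent. This raises a question: **does HSPG have a pruning criterion of its own?**

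In this paper, we show that it does, and we compute it. Our contributions are the following.

- **Implicit Pruning Score.** For bounded mini-batch noise with any nondegenerate covariance, an explicit score determines both the next group removed and the waiting time (Theorem 1). One formula covers waiting times from polynomial to exponential in $1/\alpha$.
- **Iterative Magnitude Pruning in One Run.** If the noise covariance is proportional to the Hessian, HSPG removes groups of small norm in exactly the order of iterative magnitude pruning (Corollary 1).
- **Bias Against Small Groups.** We find the sharp signal level above which HSPG passes through the true support (Corollary 2).
- **Backward Elimination for Any Penalty.** Under isotropic Gaussian noise, HSPG removes the group whose deletion costs least. The remaining weights are already refitted when it does so (Theorem 2).

## 2 Related Work

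Existing guarantees for half-space methods concern the support of a minimizer of the regularized objective. Lemma 4 of [1] shows that no group of this support is removed while the iterate is near the minimizer. Theorem 2 of [2] removes the other groups once the iterate is within $O(\alpha)$ of the minimizer, assuming strict complementarity for every mini-batch. Later identification results use variance reduction [4, 5], and OTOv2 [3] selects groups with an explicit score. To our knowledge, neither the order nor the times of the removals at a constant step size have been determined.

Several works relate optimizers to pruning. Directional pruning [9] identifies the rule implemented by a dual averaging method on a finite time horizon. Deep Rewiring [10] deactivates weights that noise pushes through zero. Gradient noise can also attract neurons to invariant sets [11], and dying neurons have been modeled as absorbed random walks [12]. The idea that noise and absorption produce sparsity is therefore not ours. What we add is the resulting criterion.

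Technically, the closest work is the Freidlin–Wentzell theory [13] and its development for SGD by Azizian et al. [14, 15]. They obtain hitting times of fixed neighborhoods for smooth objectives, up to factors $e^{\pm\delta/\alpha}$. Theorem 2 adapts this exit-time argument to a nonsmooth objective with removals. Theorem 1 needs finer estimates, because its target has width $O(\alpha)$ and its size term is invisible at accuracy $e^{\pm\delta/\alpha}$. The Lyapunov equation for the covariance of SGD is standard [16], as is its isotropic solution when the noise covariance is proportional to the Hessian [17]. Bounding small-ball probabilities of martingales by self-similar supersolutions is an idea of Armstrong and Zeitouni [18].

## 3 The Implicit Criterion of HSPG

### 3.1 Pruning Rounds

Let $\mathcal G$ partition the coordinates of $\mathbb R^n$ into groups of sizes $d_g$, and let
$$\psi(x)=f(x)+\lambda\sum_{g\in\mathcal G}\|[x]_g\|.$$
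The stochastic gradient at step $k$ is $\nabla f(x_k)+\xi_k$, where $\xi_k=\xi(x_k,\omega_k)$ and the samples $\omega_k$ are i.i.d. Put $[\zeta(x)]_g=[x]_g/\|[x]_g\|$, with value $0$ on zero groups. For $S\subseteq\mathcal G$, let $E_S$ be the subspace of vectors that vanish outside $S$.

Fix $\epsilon\in[0,1)$, and let $S$ be the support of $x_k$, that is, its set of nonzero groups. The Half-Space Step of [1] forms the trial point
$$\tilde x_{k+1}=x_k-\alpha\,[\nabla f(x_k)+\xi_k+\lambda\zeta(x_k)]_S\in E_S. \tag{1}$$
It obtains $x_{k+1}$ by setting to zero every group with
$$[\tilde x_{k+1}]_g^\top[x_k]_g<\epsilon\|[x_k]_g\|^2. \tag{2}$$
A *round* starts at a point $x_0$ with support $S\ne\emptyset$. It ends at the first time $\tau$ at which the support shrinks.

### 3.2 Pruning Score

**Assumption 1.** There are a point $x^\circ$ and a constant $L\ge2$ such that the following hold on the ball $U=\{x:\|x-x^\circ\|\le1/L\}$.

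- **(A1-1).** $f$ is $C^3$, $\nabla f(x^\circ)=0$, $I/L\preceq\nabla^2f\preceq LI$, and $\|\nabla^3f\|\le L$.
- **(A1-2).** $\mathbb E\xi=0$ and $\|\xi\|\le L$. The covariance $\Sigma(x)$ of $\xi$ is $L$-Lipschitz, and $I/L\preceq\Sigma(x)\preceq LI$.
- **(A1-3).** For every group $g$ and unit vector $u\in\mathbb R^{d_g}$,
$$\mathbb P\Big(u^\top[\xi]_g\ge\sqrt{(1-\epsilon)/2}\,\|[\xi]_g\|+1/L\Big)\ge1/L.$$
- **(A1-4).** $d_g\ge3$ for all $g$, and $0\le\lambda\le L\sqrt\alpha$.

For a finite sum of smooth losses, (A1-3) holds with large $L$ if every direction in a group is less than $45^\circ$ from some mini-batch error at $x^\circ$. The bound on $\lambda$ says that the bias of the penalty is at most of the order $\sqrt\alpha$ of the fluctuations of SGD. For comparison, the network experiments of [1] use $\lambda\le10^{-3}$ and $\alpha\ge10^{-4}$.

Write $H=\nabla^2f(x^\circ)$, $\Sigma=\Sigma(x^\circ)$ and $\ell=\log(1/\alpha)$. If $\operatorname{dist}(x^\circ,E_S)<L^{-2}$, the *retrained model* $x^S$ is the minimizer of $f$ on $E_S\cap U$. Comparing it with the projection of $x^\circ$ onto $E_S$ gives
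$$\|x^S-x^\circ\|\le L\operatorname{dist}(x^\circ,E_S), \tag{3}$$
so $x^S$ is interior to $U$.

**Definition 1 (Pruning Score).** Let $P$ solve $H_{SS}P+PH_{SS}=\Sigma_{SS}$. The score of $g\in S$ is
$$s_g=m_g+\frac{d_g}{2}\,\ell,\qquad m_g=\frac1{2\alpha}\,[x^S]_g^\top(P_{gg})^{-1}[x^S]_g.$$
We put $s_*=\min_{g\in S}s_g$.

Intuitively, the iterate resembles a Gaussian vector with mean $x^S$ and covariance $\alpha P$. The test (2) can fire only when the group is within $O(\alpha)$ of zero, and this event has Gaussian mass about $e^{-s_g}$.

### 3.3 Order and Time of Removal

Call a point *separated* if each of its nonzero groups has norm at least $\alpha^{1-1/(2n)}$. Every fixed point of $\mathbb R^n$ is separated for small $\alpha$.

**Theorem 1.** Under Assumption 1, for every $\delta\in(0,1)$ there is $r=r(n,L,\epsilon,\delta)>0$ with the following property. Start a round at a separated point $x_0$ with $\|x_0-x^\circ\|\le r$. Then, with probability $1-o(1)$ as $\alpha\to0$:

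*(i)* $\log\tau\ge(1-\delta)\min\{s_*,r^2/\alpha\}$.

*(ii)* If $s_*\le r^2/\alpha$, then $\log\tau\le(1+\delta)s_*$, and every removed group has $s_g\le(1+\delta)s_*$. Moreover, $\|x_\tau-x^S\|\le C\sqrt{\alpha s_*}$ with $C=C(n,L,\epsilon)$.

*(iii)* In case *(ii)*, suppose also that $s_*\le\ell/\delta$, or that only one group has $s_g\le(1+\delta)s_*$. Then exactly one group is removed, and $x_\tau$ is separated.

The $o(1)$ depends only on $n,L,\epsilon,\delta$, so the problem may vary with $\alpha$. Parts *(ii)* and *(iii)* allow the theorem to be applied round after round.

**Two Classical Criteria.** The Lyapunov equation has an explicit solution in two cases.

| Noise covariance | $P$ | $\alpha\sigma^2m_g$ | Criterion |
|---|---|---|---|
| $\Sigma=\sigma^2H$ | $\frac{\sigma^2}{2}I$ | $\Vert[x^S]_g\Vert^2$ | magnitude |
| $\Sigma=\sigma^2I$ | $\frac{\sigma^2}{2}H_{SS}^{-1}$ | $[x^S]_g^\top([H_{SS}^{-1}]_{gg})^{-1}[x^S]_g$ | group OBS |

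The first case covers least squares with label noise independent of the inputs. By the information identity, it also covers well-specified likelihood models such as logistic regression, with $\sigma^2$ the reciprocal of the batch size.

### 3.4 Arbitrary Penalties and Large Weights

For isotropic Gaussian noise, the restrictions on $\lambda$, on group sizes and on magnitudes can all be dropped.

**Assumption 2.** $f$ is strongly convex with Lipschitz gradient, $\xi_k\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $\lambda\ge0$ is fixed.

Let $v(S)=\min_{E_S}\psi$ and $\Gamma=\min_{g\in S}v(S\setminus\{g\})-v(S)$.

**Theorem 2.** Under Assumption 2, for every $\delta>0$ there is $\eta>0$ such that, with probability $1-o(1)$,
$$\Big|\frac{\alpha\sigma^2}{2}\log\tau-\Gamma\Big|\le\delta\qquad\text{and}\qquad\psi(x_\tau)\le v(S)+\Gamma+\delta.$$
This holds uniformly over $x_0$ with support $S$ and $\psi(x_0)\le v(S)+\eta$.

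Take $\delta$ smaller than every nonzero difference between values of $v$. If $S'$ is the new support and $g$ was removed, then
$$v(S)+\Gamma\le v(S\setminus\{g\})\le v(S')\le\psi(x_\tau)\le v(S)+\Gamma+\delta.$$
So $g$ is an optimal choice for backward elimination on $\psi$, and $x_\tau$ is already $\delta$-optimal on $S'$. Choosing the tolerances backward from the last round extends this to the whole run.

## 4 Implications for Pruning

Throughout this section, Assumption 1 holds and $\Sigma=\sigma^2H$.

**Iterative Magnitude Pruning.** Put $S_0=\mathcal G$. Let $g_j$ be the group of smallest norm in the retrained model $x^{S_{j-1}}$ among those in $S_{j-1}$. Let $\mu_j$ be that norm, and put $S_j=S_{j-1}\setminus\{g_j\}$.

**Corollary 1.** For every $\gamma\in(0,1)$ there is $r_1=r_1(n,L,\epsilon,\gamma)>0$ with the following property. Fix $f$, $\xi$ and a point $x_0$ of full support with $\|x_0-x^\circ\|\le r_1$. Suppose that for each $j\le j_0$ we have $0<\mu_j\le r_1$, and every other group of $S_{j-1}$ has squared norm at least $(1+\gamma)\mu_j^2$ in $x^{S_{j-1}}$. Then, with probability $1-o(1)$, HSPG removes $g_1,\dots,g_{j_0}$ one at a time in this order. The length $\tau_j$ of round $j$ satisfies
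$$|\alpha\sigma^2\log\tau_j-\mu_j^2|\le\gamma\mu_j^2.$$

In linear regression, $L$ does not depend on $x^\circ$, and the magnitude order is invariant under scaling of $x^\circ$. So for any sufficiently small multiple of a coefficient vector with no ties and all $\mu_j>0$, HSPG reproduces the entire sequence down to the empty model.

**Support Recovery.** At polynomial times, the two terms of the score compete.

**Corollary 2.** Let $x^\circ=x^\circ(\alpha)$ have a fixed support $S^\circ\ne\mathcal G$, with $\|[x^\circ]_g\|^2=a_g\sigma^2\alpha\ell$ for fixed $a_g>0$, $g\in S^\circ$. Let $d^\circ$ be the largest size of a group outside $S^\circ$. Start from separated points of full support with $\|x_0-x^\circ\|\to0$. Then, with probability $1-o(1)$:

*(i)* If $a_g>(d^\circ-d_g)/2$ for all $g\in S^\circ$, HSPG reaches the support $S^\circ$ after $\alpha^{-d^\circ/2+o(1)}$ steps.

*(ii)* If $a_g<(d^\circ-d_g)/2$ for some $g\in S^\circ$, HSPG never has support $S^\circ$.

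Part *(i)* needs neither a penalty nor an incoherence condition on $H$.

## 5 Conclusion And Future Work

At a constant step size, HSPG is an iterative pruning method. The gradient noise supplies the criterion, and the time between removals supplies the retraining.

Our results are asymptotic in $\alpha$ at fixed dimension, and they require a nondegenerate Hessian and nondegenerate noise. Overparameterized and batch-normalized networks do not meet these requirements. Since $\alpha^{-d_g/2}$ is enormous for a large filter, the fast removal of such filters in practice must rely on effects outside this regime, such as degenerate noise or a dominant penalty. We leave these cases, and groups of size one or two under mini-batch noise, to future work.

## A Analysis Under Mini-Batch Noise

**Organization.** Section A.1 fixes notation. Section A.2 derives Theorem 1 from four lemmas, which are proved in Section A.3. Section A.4 proves the corollaries.

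### A.1 Notation

We work in $E_S$ and drop the index $S$ from $H$, $\Sigma$, $\nabla f$ and $\xi$. Parameters are chosen in the order $\delta,\eta,\kappa,r,\alpha$, each sufficiently small given the earlier ones. Constants $c,C$, and those in $O(\cdot)$, depend only on $n,L,\epsilon$. A subscript indicates further dependence.

Let $z_k$ be the chain (1) with $S$ fixed and no projection, started at $z_0=x_0$. It agrees with HSPG before time $\tau$. Put
$$e_k=z_k-x^S,\qquad V(e)=\tfrac12e^\top P^{-1}e,\qquad T=\min\{k:\|e_k\|>\kappa\},$$
$$s=\min\{s_*,r^2/\alpha\},\qquad\rho=\sqrt{\alpha s},\qquad k_0=\lceil\ell^2/\alpha\rceil,\qquad k_1=\lfloor\kappa/\alpha\rfloor.$$
Then $s\ge3\ell/2$ and $\rho\le r$. By (3), $\|x^S-x^\circ\|\le Lr$ and $\|e_0\|\le Cr$.

Since $P=\int_0^\infty e^{-Ht}\Sigma e^{-Ht}dt$, we have $cI\preceq P\preceq CI$. The Lyapunov equation and a quadratic minimization give
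$$p^\top He=\tfrac12p^\top\Sigma p\ \text{ for }p=P^{-1}e,\qquad\min\{V(e):[e]_g=-[x^S]_g\}=\alpha m_g. \tag{4}$$
In $U$, steps have length at most $C\alpha$. Within distance $C\kappa$ of $x^\circ$, we have $\nabla f(z)=He+O(\kappa\|e\|)$, the noise covariance is $\Sigma+O(\kappa)$, and
$$\log\mathbb E\,e^{-p^\top\xi}=\tfrac12p^\top\Sigma p+O(\kappa\|p\|^2)\qquad\text{for }\|p\|\le C\kappa. \tag{5}$$
By (2), if $g$ is removed at time $k+1\le T$, then $\|[z_k]_g\|\le C\alpha$.

### A.2 Proof of Theorem 1

**Confinement.** By Lemma 1 and a union bound,
$$\mathbb P(T\le e^{2s})\le C_\eta\exp\big(2s+Cr^2/\alpha-c\kappa^2/\alpha\big)=o(1).$$
By (8) below with $v=3s$, we also have, with probability $1-o(1)$,
$$V(e_k)\le3\alpha s\qquad\text{for all }k_0\le k\le e^{2s}. \tag{6}$$

**No Early Removal.** Since $x_0$ is separated, no group is within $C\alpha$ of zero before time $c\alpha^{-1/(2n)}$. At a later time $k<T$, Lemma 2, applied from time $\max\{k-k_1,0\}$, bounds the probability of this event by $C_\eta\min\{k,k_1\}^{-5/4}$. Here we used $d_g\ge3$. The sum over $k\le k_0$ is at most $C_\eta(\alpha^{1/(8n)}+k_0k_1^{-5/4})=o(1)$. Hence $\tau>k_0$ with probability $1-o(1)$.

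**Proof of (i).** For $k\ge k_0$, Lemma 3 with $J=g$ and $A=C$ gives
$$\mathbb P(T>k,\ \tau=k+1,\ g\text{ is removed})\le e^{-(1-C\eta)s_g}. \tag{7}$$
The sum over $g$ and $k\le e^{(1-\delta)s}$ is $o(1)$.

**Proof of (ii).** Now $s=s_*$. Split the time after $k_0$ into windows of length $C_\kappa/\alpha$. By Lemma 4, a window that starts with $V\le3\alpha s$ contains a removal with conditional probability at least $\alpha^{-1}e^{-(1+C\eta)s}$. Together with (6) and the Markov property, this gives $\tau\le e^{(1+C'\eta)s}$ with probability $1-o(1)$, for a larger constant $C'$.

Summing (7) up to that time excludes every group with $s_g>(1+\delta)s$. The bound on $x_\tau$ follows from (6) and $\|x_\tau-z_{\tau-1}\|\le C\alpha$.

**Proof of (iii).** Take distinct $g,h\in S$ with $s_g\ge s_h$. Apply Lemma 3 with $J=g\cup h$ and $A=2\alpha^{-1/n}$. For $k\ge k_0$, the probability that $T>k$ and both groups have norm at most $\alpha^{1-1/n}$ is at most
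$$C\alpha^{-1}e^{-(1-C\eta)(s_g+3\ell/2)}\le e^{-(1-C\eta)s_g-\ell/4}.$$
The sum over $k\le e^{(1+C'\eta)s}$ is $o(1)$ if $s\le\ell/\delta$, and also if $s_g>(1+\delta)s$. By hypothesis, one of these holds for every pair.

So at time $\tau-1$ all groups but one have norm above $\alpha^{1-1/n}$. They survive the step with norm at least $\alpha^{1-1/n}-C\alpha\ge\alpha^{1-1/(2n)}$. ∎

### A.3 Support Lemmas in the Proof of Theorem 1

The first lemma gives Gaussian tails with almost the exact constant.

**Lemma 1.** Let $\theta=1-\eta$ and $\|e_0\|\le\kappa$. For all $k$,
$$\mathbb E\big[e^{\theta V(e_k)/\alpha};\,T\ge k\big]\le C_\eta\exp\big((1-c\eta\alpha)^kV(e_0)/\alpha\big).$$
In particular, for $k\ge k_0/2$ and $v\ge0$,
$$\mathbb P(T\ge k,\ V(e_k)\ge\alpha v)\le C_\eta e^{-(1-\eta)v}. \tag{8}$$

*Proof.* Let $\|e\|\le\kappa$, put $p=P^{-1}e$, and let $e'$ be the next error. By (4),
$$\frac{V(e')-V(e)}{\alpha}\le-\tfrac12p^\top\Sigma p-p^\top\xi+C\big(\kappa\|e\|^2+\sqrt\alpha\|e\|+\alpha\big).$$
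For $0\le\theta'\le\theta$, equation (5) and Young's inequality give
$$\mathbb E\,e^{\theta'V(e')/\alpha}\le\exp\big(\theta'(1-c\eta\alpha)V(e)/\alpha+C\theta'\alpha/\eta\big).$$
Iterate backward in time with $\theta'=\theta(1-c\eta\alpha)^j$. The additive terms sum to at most $C/\eta^2$. Markov's inequality then gives (8). ∎

The second lemma is a small-ball bound that does not require the noise to have a density.

**Lemma 2.** Let $J$ be a union of groups of $S$ with $d$ coordinates in total. If $\|e_0\|\le\kappa$, $A\ge1$ and $1\le k\le k_1$, then
$$\mathbb P(\|[z_k]_J\|\le A\alpha)\le C_\eta A^dk^{-(1-\eta)d/2}.$$

*Proof.* Let $\Phi(z)=z-\alpha\nabla f(z)$. Any $k_1$ steps of the chain or of $\Phi$ stay within $C\kappa$ of $x^\circ$. There, the iterates $\Phi^m$ with $m\le k_1$ satisfy $\|D\Phi^m-I\|\le C\kappa$ and $\|D^2\Phi^m\|\le C$. Put
$$Y_j=\alpha^{-1}\Sigma_{JJ}^{-1/2}[\Phi^{k-j}(z_j)]_J.$$
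By Taylor's formula, the increments $W_j=Y_{j+1}-Y_j$ satisfy, conditionally on the past,
$$\|W_j\|\le C,\qquad\|\mathbb EW_j\|\le C\sqrt\alpha,\qquad\|\mathbb EW_jW_j^\top-I\|\le C\kappa.$$

Let $a=1-\eta/2$ and $\beta=(1-\eta)d/2$, and define $q$ by $q-a(q+1)=ad/2$. Consider
$$u(t,y)=t^{-\beta}w^{-q},\qquad w=1+\frac{a\|y\|^2}{2qt}.$$
Differentiation gives
$$\frac{t\,(\partial_tu-\frac12\Delta u)}{u}=-\beta+\frac{ad}{2w}+\Big(1-\frac1w\Big)\Big(q-\frac{a(q+1)}w\Big)\ge\frac{ad}2-\beta=\frac{\eta d}4.$$
Also $\|\partial_t^i\nabla^mu\|\le C_\eta t^{-i-m/2}u$ for $i+m\le3$. Hence, for $t\ge2$,
$$\frac{\mathbb E\,u(t-1,y+W_j)}{u(t,y)}\le1-\frac{\eta d}{4t}+\frac{C_\eta}t\big(\kappa+\sqrt{\alpha t}+t^{-1/2}\big).$$
For a suitable $t_\eta$, the right side is at most $1$ whenever $t_\eta\le t\le2\kappa/\alpha$.

Put $t_0=t_\eta A^2$. If $t_0>k$, the claim is trivial. Otherwise $u(t_0+k-j,Y_j)$, $0\le j\le k$, is a supermartingale. Its initial value is at most $k^{-\beta}$. On the event in question, its final value is at least $c_\eta t_0^{-\beta}$. Markov's inequality finishes the proof. ∎

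The next lemma multiplies the two bounds.

**Lemma 3.** Let $J\supseteq g$ be as in Lemma 2, let $1\le A\le\alpha^{-1/2}$, and let $k\ge k_0$. Then
$$\mathbb P(T>k,\ \|[z_k]_J\|\le A\alpha)\le A^d\exp\big(-(1-C\eta)(m_g+d\ell/2)\big).$$

*Proof.* Conditionally on the past at time $k-k_1$, Lemma 2 bounds the probability by $A^d\alpha^{(1-2\eta)d/2}$. This suffices if $m_g\le\eta\ell$, so assume $m_g>\eta\ell$.

Since $\sqrt V$ is a norm, (4) shows that the event implies
$$\sqrt{V(e_k)}\ge\sqrt{\alpha m_g}-C\sqrt\alpha\ge(1-\eta)\sqrt{\alpha m_g}.$$
By (8) and the conditional bound, the part of the event where $\sqrt{V(e_{k-k_1})}\ge(1-2\eta)\sqrt{\alpha m_g}$ has probability at most
$$C_\eta e^{-(1-5\eta)m_g}A^d\alpha^{(1-2\eta)d/2}.$$

On the remaining part, $\sqrt V$ crosses from the lower level to the upper one within $k_1$ steps. Up to the first crossing, the drift moves the chain by at most $C\kappa\sqrt{\alpha m_g}$. So the martingale $\alpha\sum\xi_j$, stopped at $T$, moves by at least $c\eta\sqrt{\alpha m_g}$. By Azuma's maximal inequality, this has probability at most $C\exp(-c\eta^2m_g/\kappa)$. Since $m_g>\eta\ell$ and $\kappa$ is small, this is at most $e^{-m_g-n\ell}$. ∎

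The last lemma is the matching lower bound.

**Lemma 4.** Suppose $s=s_g$ and $V(e_0)\le3\alpha s$. Then
$$\mathbb P(\tau\le C_\kappa/\alpha)\ge\alpha^{-1}e^{-(1+C\eta)s}.$$

*Proof.* We bring the group to distance $C\kappa\rho$ from zero, then to distance $C_\eta\alpha$, and then trigger the test.

**Reaching Distance $C\kappa\rho$.** Let $y$ attain the minimum in (4). Put
$$K=\lceil2L\log(1/\kappa)/\alpha\rceil,\qquad p_j=(I-\alpha H)^{K-j}P^{-1}y,\qquad y_j=Pp_j.$$
Then $\|p_j\|\le C\rho$ and $\sum_j\|p_j\|^2\le Cs$. The Lyapunov equation gives
$$y_{j+1}=(I-\alpha H)y_j+\alpha\Sigma p_j+O(\alpha^2\|p_j\|),$$
$$V(y_{j+1})-V(y_j)=\tfrac\alpha2p_j^\top\Sigma p_j+O(\alpha^2\|p_j\|^2).$$
Since $y_K=y$, summation yields $\frac12\sum_{j<K}p_j^\top\Sigma p_j\le m_g+C\alpha s$.

For $j<\min\{K,T\}$, tilt the law of $\omega_j$ by a density proportional to $e^{-p_j^\top\xi_j}$. Under the tilted law,
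$$\xi_j=-\Sigma p_j+O(\kappa\|p_j\|)+\tilde\xi_j,$$
where the $\tilde\xi_j$ are bounded martingale differences. Set $\tilde\xi_j=0$ for $j\ge T$, and let $M_j=\alpha\sum_{i<j}\tilde\xi_i$. As $s\to\infty$, Doob's and Chebyshev's inequalities give tilted probability at least $1/2$ to the event
$$\max_{j\le K}\|M_j\|\le\kappa\rho,\qquad\Big|\sum_{j<K}p_j^\top\tilde\xi_j\Big|\le\kappa s.$$

On this event, $D_j=e_j-y_j+M_j$ satisfies, for $j<T$,
$$\|D_{j+1}\|\le\Big(1-\frac{\alpha}{2L}\Big)\|D_j\|+C\alpha\kappa\rho,$$
where we used $\sqrt\alpha\le\kappa\rho$. By induction, $\|e_j\|\le C\rho<\kappa$ for all $j\le K$, and $\|e_K-y\|\le C\kappa\rho$. By (5), the log-likelihood ratio on this event is
$$\sum_{j<K}\Big(\tfrac12p_j^\top\Sigma p_j-p_j^\top\tilde\xi_j+O(\kappa\|p_j\|^2)\Big)\le m_g+C\kappa s.$$
So under the original law, with probability at least $\frac12e^{-m_g-C\kappa s}$, we have $\|e_K\|\le C\rho$ and $\|[z_K]_g\|\le C\kappa\rho$.

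**Reaching Distance $C_\eta\alpha$.** Restart the clock at such a state. Let $k_2=\lceil1/\alpha\rceil$, and let $T'$ be the first time that $\|e_j\|>C'\rho$. For a large constant $C'$, Lemma 1 gives $\mathbb P(T'\le k_2)\le e^{-3s}$.

Put $Y_j=\alpha^{-1}\Sigma_{gg}^{-1/2}[z_j]_g$. Before $T'$, its increments are bounded by $C$, with conditional mean $O(\rho)$ and conditional second moment $I+O(\kappa)$. With $d=d_g$, $b=\rho/\eta$ and $t=\|Y\|$, let
$$F(Y)=t^{-(d-2+\eta)}e^{-bt}.$$
Because $d\ge3$,
$$\frac{\Delta F}F=\frac{\eta(d-2+\eta)}{t^2}+\frac{b(d-3+2\eta)}t+b^2\ge\frac\eta{t^2}+b^2.$$
In the Taylor expansion of $\mathbb EF(Y_{j+1})/F(Y_j)$, the terms other than $1+\Delta F/(2F)$ are bounded, for large $t$, by
$$C\eta b(1/t+b)+C\kappa(1/t+b)^2+C(1/t+b)^3.$$
This is at most $\frac14(\eta/t^2+b^2)$ once $t$ exceeds a large constant $t'_\eta$.

Thus $(1+b^2/4)^{-j}F(Y_j)$ is a submartingale until the earliest of $T'$, $k_2$ and the first time that $\|Y_j\|<t'_\eta$. We may assume $\|Y_0\|\ge t'_\eta$, and then $F\le1$ throughout. Let $\pi$ be the probability that $\|Y_j\|<t'_\eta$ for some $j\le k_2$ with $j<T'$. Optional stopping gives
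$$F(Y_0)\le\pi+e^{-3s}+(1+b^2/4)^{-k_2}\le\pi+2e^{-3s}.$$
Since $\|Y_0\|\le C\kappa\sqrt{s/\alpha}$,
$$F(Y_0)\ge(\alpha/s)^{(d-2+\eta)/2}e^{-C\kappa s/\eta}\ge\alpha^{d/2-1}e^{-2\eta s}\ge e^{-2s}.$$
Hence $\pi\ge\frac12\alpha^{d/2-1}e^{-2\eta s}$.

**Triggering the Test.** If $[z]_g=0$, the round has already ended. Otherwise write $[z]_g=\alpha tu$ with $\|u\|=1$ and $0<t\le C_\eta$. Let $\nu=[\nabla f+\xi+\lambda\zeta]_g=[\xi]_g+O(\kappa)$. By (A1-3), with probability at least $1/L$,
$$u^\top\nu\ge\sqrt{(1-\epsilon)/2}\,\|\nu\|+\frac1{2L}.$$
If (2) does not fire on such a step, then $(1-\epsilon)t\ge u^\top\nu$, and so
$$\|tu-\nu\|^2\le t^2-\frac{2(u^\top\nu)^2}{1-\epsilon}+\|\nu\|^2\le t^2-\frac1{2L^2}.$$
This can happen at most $C_\eta$ times in a row. A removal therefore follows within $C_\eta$ steps with probability at least $c_\eta$.

Multiplying the three probabilities and using $s=m_g+d\ell/2$ proves the lemma. ∎

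### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $\delta=\gamma/2$. By (3),
$$\operatorname{dist}(x^\circ,E_{S_j})\le L\operatorname{dist}(x^\circ,E_{S_{j-1}})+\mu_j,$$
so all retrained models lie within $Cr_1$ of $x^\circ$. In round $j$, we have $\alpha\sigma^2s_g\to\|[x^{S_{j-1}}]_g\|^2$. Hence, for small $\alpha$, only $g_j$ has score at most $(1+\delta)s_*$, and $\alpha s_*\le Cr_1^2$.

For small $r_1$, Theorem 1 shows that the round removes $g_j$ alone, in the stated time. It ends at a separated point within $Cr_1\le r$ of $x^\circ$. Induction on $j$ completes the proof. ∎

*Proof of Corollary 2.* While $S\supsetneq S^\circ$, we have $x^S=x^\circ$. The scores are $(a_g+d_g/2)\ell$ inside $S^\circ$ and $d_g\ell/2$ outside it, so $s_*\le n\ell/2$. Theorem 1, including part *(iii)*, therefore applies to each such round for every sufficiently small $\delta$.

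In case *(i)*, all groups outside $S^\circ$ are removed first. Each round takes at most $\alpha^{-(1+\delta)d^\circ/2}$ steps. A round that removes a group of size $d^\circ$ has $s_*\ge d^\circ\ell/(2+2\delta)$, which gives the matching lower bound.

In case *(ii)*, a group of size $d^\circ$ outside $S^\circ$ cannot be removed while all of $S^\circ$ is present. So a group of $S^\circ$ is removed first, and it never returns. ∎

## B Analysis Under Isotropic Gaussian Noise

We work in $E_S$, with $v=v(S)$ and the unprojected chain $z_k$. Almost surely no group of $z_k$ vanishes, so $\nabla\psi(z_k)$ is defined. Let $\mathcal K=\{\psi\le v+\Gamma+1\}$, a compact set. Constants now depend on the fixed problem, and $\eta$ is small.

### B.1 Proof of Theorem 2

**Reaching a High Level Is Slow.** Call $z$ *exposed* if some group has norm below $A\alpha$, where $A\ge1$ is chosen below. Put $\theta=2(1-\eta)/\sigma^2$. We use the smoothness of $f$ and, for each group, the inequality
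$$\|a+h\|\le\|a\|+\frac{a^\top h}{\|a\|}+\min\Big\{\frac{\|h\|^2}{2\|a\|},\,2\|h\|\Big\}.$$
They show that, for $z\in\mathcal K$ and the next iterate $z'$, the quantity $\mathbb E\exp(\theta(\psi(z')-\psi(z))/\alpha)$ is at most a constant $C_1\ge1$. If $z$ is not exposed, it is at most
$$\mathbb E\exp\big(-\theta\nabla\psi^\top(\nabla\psi+\xi)+C(\alpha+1/A)\|\nabla\psi+\xi\|^2\big).$$
As $\alpha+1/A\to0$, this converges uniformly on $\mathcal K$ to $\exp(-\theta\eta\|\nabla\psi\|^2)$. Strong convexity gives $\|\nabla\psi\|^2\ge c(\psi-v)$. So we can fix $A$ such that the quantity is at most $1$ at all non-exposed points of $\mathcal K$ with $\psi\ge v+\eta$.

Let $N_k$ count the exposed iterates before time $k$. For $2\eta\le b\le\Gamma+1$, let $R_b$ be the first time that $\psi(z_k)\ge v+b$. Before $R_b$, the process
$$Z_k=C_1^{-N_k}e^{\theta(\psi(z_k)-v)/\alpha}$$
increases in conditional mean by at most $C_1e^{\theta\eta/\alpha}$ per step, and $Z_0\le e^{\theta\eta/\alpha}$.

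At an exposed point of $\mathcal K$, the test (2) fires with probability at least $c_\eta$. Hence $N_{\min\{\tau,R_b\}}\le\alpha^{-1/2}$ with probability $1-o(1)$. Optional stopping now gives
$$\mathbb P\big(R_b\le\min\{\tau,e^{\theta(b-2\eta)/\alpha}\}\big)\le2C_1^{1+\alpha^{-1/2}}e^{-\theta\eta/\alpha}+o(1)=o(1). \tag{9}$$

**Lower Bound on $\tau$.** With probability $1-o(1)$, $\|\xi_k\|\le\alpha^{-3/4}$ for all $k\le e^{C/\alpha}$. On this event, if $\tau\le e^{C/\alpha}$ and $z_{\tau-1}\in\mathcal K$, then the last step and the removed groups have norm $O(\alpha^{1/4})$. Thus
$$\psi(x_\tau)=\psi(z_{\tau-1})+o(1). \tag{10}$$
Since $\psi(x_\tau)\ge v+\Gamma$, applying (9) with $b=\Gamma-\eta$ gives $\log\tau\ge\theta(\Gamma-3\eta)/\alpha$ with probability $1-o(1)$. This bound is trivial when $\Gamma\le3\eta$.

**Upper Bounds.** Let $M=\exp(2(\Gamma+C\eta)/(\alpha\sigma^2))$ with $C$ large. Choose $b=\Gamma+C'\eta$ so that $M\le e^{\theta(b-2\eta)/\alpha}$. Lemma 5 and the Markov property give $\min\{\tau,R_b\}\le M$ with probability $1-o(1)$. By (9), it follows that $\tau\le M$ and $\tau<R_b$ with probability $1-o(1)$. By (10), $\psi(x_\tau)\le v+b+o(1)$. Taking $\eta$ small in terms of $\delta$ proves the theorem. ∎

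### B.2 Support Lemma in the Proof of Theorem 2

**Lemma 5.** From any point of $\mathcal K$ with support $S$, a removal occurs within $C_\eta/\alpha$ steps with probability at least $\exp(-2(\Gamma+C\eta)/(\alpha\sigma^2))$.

*Proof.* Let $\bar x$ minimize $\psi$ on $E_S$. Strong convexity gives
$$\mathbb E\|z_{k+1}-\bar x\|^2\le(1-c\alpha)\mathbb E\|z_k-\bar x\|^2+C\alpha^2.$$
So after $C_\eta/\alpha$ steps, the chain is within $\eta$ of $\bar x$ with probability at least $1/2$. Restart the clock there.

Let $g$ attain the minimum defining $\Gamma$, and let $y$ minimize $\psi$ on $E_{S\setminus\{g\}}$. We construct a path $\varphi$ from $z_0$ to $y$.

- If $\Gamma=0$, then $y=\bar x$, and $\varphi$ is the straight segment at unit speed.
- If $\Gamma>0$, choose $y'\ne y$ on the segment $[y,\bar x]$ within $\eta$ of $y$. Then $\psi(y')<v+\Gamma$, so no group vanishes on the compact set $\{\psi\le\psi(y')\}$. The gradient flow from $y'$ stays in this set and comes within $\eta$ of $\bar x$ in finite time. The path $\varphi$ goes straight to that endpoint, follows the flow backward to $y'$, and goes straight to $y$. The straight parts have unit speed.

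Keep $\varphi$ constant after its arrival. Shift the mean of $\xi_k$ to
$$h_k=-\nabla\psi(z_k)-\frac{\varphi((k+1)\alpha)-\varphi(k\alpha)}\alpha.$$
Under the shifted law, $z_k-\varphi(k\alpha)$ is a centered Gaussian random walk with final variance at most $C_\eta\alpha$. With probability $1-o(\alpha^n)$, it stays within $\alpha^{1/4}$ of zero.

On that event, $h_k$ is bounded on the straight parts, and $h_k=-2\nabla\psi(\varphi(k\alpha))+o(1)$ on the reversed flow. Since $\int\|\nabla\psi\|^2dt\le\Gamma$ along the flow,
$$\sum_k\frac{\|h_k\|^2}{2\sigma^2}\le\frac{2\Gamma+C\eta}{\alpha\sigma^2}.$$
The rest of the log-likelihood ratio is $\sum_kh_k^\top(\xi_k-h_k)/\sigma^2$. Stopped when the walk leaves the ball of radius $\alpha^{1/4}$, this martingale exceeds $\eta/\alpha$ with probability at most $e^{-c_\eta/\alpha}$.

Since $[y]_g=0$, the final iterate has $\|[z]_g\|<\alpha$ with shifted probability at least $c_\eta\alpha^{n/2}$. This dominates both exceptional probabilities. Undoing the shift, the chain reaches an exposed point of $\mathcal K$ with probability at least $\exp(-2(\Gamma+C\eta)/(\alpha\sigma^2))$. From there the test fires with probability at least $c_\eta$, and enlarging $C$ completes the proof. ∎
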